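\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\def\th{\vartheta}
\def\hth{\hat\vartheta}
\def\eps{\varepsilon}
\def\Kw{K\!w}
\def\E{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\RRR{\mathbb R}
\def\QB{{\mathbb Q}_{{\mathbb B}^*}}
\def\leqm{\stackrel\times\leq}

\begin{document}

\title{On the Efficiency of MDL with a Fixed Code:\\ Every Digit Is Paid for Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-part Minimum Description Length estimator on a countable
dense set of parameters whose code does not change with the sample size.
For every such code and almost every true parameter, we determine the
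cumulative square loss up to a factor $1+o(1)$. It is the loss of maximum
likelihood plus $n$ times the index of resolvability. It follows that with
$d$ parameters every prefix code loses at least $(d-o(1))\ln n$, which is
twice Rissanen's lower bound for arbitrary predictors. The usual code for
binary fractions attains this value, and so does Kolmogorov complexity on
every universal machine. Thus ideal MDL has efficiency exactly one half.
The results hold with probability one for smooth i.i.d.\ families, and also
in expectation for finite alphabets. As an application, we find the exact
constant in the Bernoulli loss bound of Poland and Hutter for typical binary
fractions. For more than half of these, it exceeds the constant suggested by
their simulations.
\end{abstract}

\section{Introduction}\label{secIntro}

A two-part code describes data by naming a parameter and then encoding the
data with its help. The MDL estimator is the parameter for which the two
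parts together are shortest. Poland and Hutter \cite{PH04,PH06} studied this
estimator as an online predictor of Bernoulli sequences. In their setup, a
countable set $\Theta$ and description lengths $\Kw(\th)$ are chosen once and
used at all sample sizes. They showed that the total expected square loss at
a true parameter $\th_0\in\Theta$ can be exponential in $\Kw(\th_0)$. For
evenly spread weights they reduced it to $O(\Kw(\th_0))$, the order known for
the Bayes mixture \cite{Sol78}.

Their two main examples are the finite binary fractions with a simple prefix
code, and the computable reals with Kolmogorov complexity. Both sets are
dense. So the estimator learns \emph{every} parameter, one digit after
another, whether or not it belongs to $\Theta$. Can the code be chosen so that
these digits are learned as cheaply as by maximum likelihood? If not, what is
the best that a code can do?

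The standard of comparison is well known. In a smooth family with $d$
parameters, the cumulative Kullback-Leibler loss of any predictor is at least
$(\frac d2-o(1))\ln n$ at almost every parameter \cite{Ris86}. Bayes mixtures
\cite{CB90} and smoothed maximum likelihood (see \cite{GK10}) attain this
value. A good two-part code also has redundancy about $\frac d2\ln n$, so one
might expect its estimator to attain it too.

We will see that this never happens. Let $L_n$ be the cumulative square loss
up to time $n$, scaled by the Fisher information so that it agrees locally
with the Kullback-Leibler loss. We prove that for every code and almost every
$\th_0$,
\begin{equation}\label{eqIntro}
 L_n\ \sim\ \frac d2\ln n+
 \min_{\th\in\Theta}\big\{\Kw(\th)\ln2+nD(\th_0\|\th)\big\}.
\end{equation}
Nothing is assumed about the arrangement of the weights. The first term is
the cost of finding out the digits of $\th_0$. The second is the cost of
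writing them down: MDL holds on to a short parameter until its misfit
outweighs the price of a longer one. For a prefix code, the second term is
asymptotically at least as large as the first. This has three consequences.
\begin{enumerate}
\item Every prefix code has $L_n\geq(d-o(1))\ln n$ at almost every parameter.
\item Equality holds for Kolmogorov complexity, whatever the universal machine.
\item For the code of \cite{PH04} and most long binary fractions $\th_0$, the
total expected square loss is $(4\ln2+o(1))\,\th_0(1-\th_0)\Kw(\th_0)$. Hence
the bound $\frac12\Kw(\th_0)$, which the simulations reported there suggest,
is false.
\end{enumerate}

The minimum in (\ref{eqIntro}) is $n$ times the \emph{index of resolvability}
of Barron and Cover \cite{BC91}. For an enlarged penalty, they bound the
instantaneous Hellinger loss in terms of this index. For the codes above, that
bound sums to order $(\ln n)^2$. Zhang \cite{Zha06} and Brinda and Klusowski
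\cite{BK17} obtain instantaneous bounds of order $1/n$, for instance on grids
of mesh $1/\sqrt n$. The finite cumulative bounds of \cite{PH05}, and the
recent ones for approximate MDL \cite{LMTY26}, concern a true model inside the
class. All of these are upper bounds. The lower bound of Gr\"unwald and
Kot{\l}owski \cite{GK10} for plug-in predictors exceeds $\frac12\ln n$ only
under misspecification. We know of no earlier lower bound beyond Rissanen's
that applies to all codes when the family is correct.

A factor of two has been observed in two related settings. For one parameter
and a given sample size, Wallace and Freeman \cite{WF87} find the best
quantization width to be $\sqrt{12/(nI)}$, where $I$ is the Fisher
information. The rounding error then has the same variance as the sampling
error. However, a few more bits per parameter make that error as small as one
likes, while our lower bound cannot be avoided by any fixed prefix code.
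Donoho \cite{Don02} showed that minimum complexity denoising of long random
signals behaves like sampling from the posterior, which doubles the Bayes
risk. Example \ref{exSparse} shows that this mechanism does not account for
(\ref{eqIntro}).

Section \ref{secRes} fixes the setup and collects lemmata on a quadratic
version of the resolvability. Section \ref{secShift} contains the main
technical step: on average, this quantity is insensitive to sampling noise.
Formula (\ref{eqIntro}) is proved in Section \ref{secLoss} and the lower bound
in Section \ref{secLB}. Section \ref{secUC} treats the codes that attain it,
and Section \ref{secBF} treats true parameters that are binary fractions. We
conclude in Section \ref{secDC}.

\section{Resolvability}\label{secRes}

Let $\Gamma\subset\RRR^d$ be compact and convex with nonempty interior. We
admit two kinds of families $(p_\th)_{\th\in\Gamma}$.
\begin{itemize}
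\item[(F)] \emph{Finite alphabet.} The family consists of all distributions on
$\{0,\ldots,d\}$, with $\th=(p(1),\ldots,p(d))$. The Bernoulli case is $d=1$.
\item[(S)] \emph{Smooth family.} The $p_\th$ are densities of distinct
distributions. The map $\th\mapsto\ln p_\th(x)$ is $C^3$ on $\Gamma$. This map
and its derivatives up to order three are bounded in absolute value by some
$F(x)$ with $\E_\th F^8<\infty$ for all $\th$. At interior points,
$\nabla\ln p_\th$ has mean zero and positive definite covariance
$-\E_\th\nabla^2\ln p_\th$.
\end{itemize}
The data $x_1,x_2,\ldots$ are i.i.d.\ with a \emph{true parameter} $\th_0$ in
the interior of $\Gamma$. We write $I(\th_0)$ for the Fisher information
matrix and $D$ for the Kullback-Leibler divergence.

A \emph{code} is a countable dense set $\Theta\subset\Gamma$ with a function
$\Kw:\Theta\to[0,\infty)$ such that each set $\{\th:\Kw(\th)\leq C\}$ is
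finite. Put $w_\th=2^{-\Kw(\th)}$ and $c(\th)=\Kw(\th)\ln2$. We speak of a
\emph{prefix code} if $\sum_\th w_\th\leq1$, in which case the finiteness
condition is automatic. As in \cite{PH04}, the \emph{MDL estimator} is
\[
 \hth_t=\arg\min_{\th\in\Theta}\big\{c(\th)-\ln p_\th(x_{1:t})\big\},
\]
with any measurable rule for ties. The maximum likelihood estimator over
$\Gamma$ is denoted by $\alpha_t$. With $Q_0(v)=\frac12v^{\top}I(\th_0)v$, the
\emph{cumulative loss} and the \emph{resolvability} are
\[
 L_n=\sum_{t=1}^nQ_0(\hth_t-\th_0),\qquad
 R_n(\th_0)=\min_{\th\in\Theta}\big\{c(\th)+nD(\th_0\|\th)\big\}.
\]
In the Bernoulli case,
$\sum_{t\leq n}(\hth_t-\th_0)^2=2\th_0(1-\th_0)L_n$.

``Almost every'' refers to Lebesgue measure on the parameters, and ``with
probability one'' to the data. We write $f\leqm g$ for $f=O(g)$, $f\sim g$ for
$f=(1+o(1))g$, and $\|X\|_2=(\E X^2)^{1/2}$. The statistical facts that we need
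are classical.

\begin{Lemma}\label{lemClassical}
Let $D_t(\th)=\frac1t\ln\big(p_{\alpha_t}(x_{1:t})/p_\th(x_{1:t})\big)$. The
following hold with probability one.
\begin{itemize}
\item[(i)] $\hth_t\to\th_0$.
\item[(ii)] $\alpha_t-\th_0=\frac1t(Y_1+\cdots+Y_t)+o(t^{-1/2})$, where the
$Y_i$ are i.i.d.\ with mean zero, covariance $I(\th_0)^{-1}$, and finite eighth
moment.
\item[(iii)] For each $\eta>0$ there is a neighborhood $U$ of $\th_0$ such that
$|D_t(\th)-Q_0(\th-\alpha_t)|\leq\eta\,Q_0(\th-\alpha_t)$ for all large $t$ and
all $\th\in U$.
\end{itemize}
\end{Lemma}

\begin{proof}
In case (F), $\alpha_t$ is the vector of observed frequencies and
$D_t(\th)=D(\alpha_t\|\th)$. So (ii) holds without remainder, and (iii) is
Taylor's theorem.

In case (S), the uniform law of large numbers shows that
$\frac1t\ln(p_{\th_0}(x_{1:t})/p_\th(x_{1:t}))$ converges uniformly to
$D(\th_0\|\th)$. The limit is continuous and vanishes only at $\th_0$. Hence
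$\alpha_t\to\th_0$, and $D_t\to D(\th_0\|\cdot)$ uniformly. By the bound on
third derivatives and the law of the iterated logarithm,
\[
 \nabla^2D_t(\th)=I(\th_0)+O\big(|\th-\th_0|+\sqrt{(\ln\ln t)/t}\big).
\]
For large $t$, both $D_t$ and its gradient vanish at $\alpha_t$, which gives
(iii). Expanding the gradient between $\th_0$ and $\alpha_t$ gives (ii), with
$Y_i=I(\th_0)^{-1}\nabla\ln p_{\th_0}(x_i)$ and remainder $O((\ln\ln t)/t)$.

In both cases $\hth_t$ minimizes $c+tD_t$. So for each interior
$\th\in\Theta$ we have
$D_t(\hth_t)\leq c(\th)/t+D_t(\th)\to D(\th_0\|\th)$. By density,
$D_t(\hth_t)\to0$. Now (i) follows from Pinsker's inequality in case (F), and
from the uniform convergence in case (S).
\end{proof}

For a positive definite quadratic form $Q$, a point $y\in\RRR^d$, and $s>0$,
define the \emph{envelope}
\[
 \psi_s(y)=\psi^Q_s(y)=\min_{\th\in\Theta}\big\{c(\th)+sQ(\th-y)\big\}.
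\]
This is the Moreau envelope \cite{Mor65} of $c$. As a function of $s$ it is
nonnegative, nondecreasing, and concave. Therefore $\psi_s(y)/s$ is
nonincreasing, and
\begin{equation}\label{eqScale}
 \min(1,\kappa)\,\psi_s(y)\leq\psi_{\kappa s}(y)\leq\max(1,\kappa)\,\psi_s(y)
 \qquad(\kappa>0).
\end{equation}
In particular, if two forms agree within some factor, then so do their
envelopes.

\begin{Lemma}\label{lemEnv}
Fix $Q$ and $y$, and abbreviate $\psi_s=\psi_s(y)$.
\begin{itemize}
\item[(i)] For fixed $a,b>0$,
$\ \sum_{t\leq n}(\psi_{bt}-\psi_{at})/t=\int_{an}^{bn}\psi_s\,\frac{ds}s+O(1)$.
\item[(ii)] For $0<a<1$,
$\ \sum_{t\leq n}(\psi_t-\psi_{at})/t\leq(1+\ln\frac1a)\,\psi_n$.
\item[(iii)] For $0<\eta\leq\frac12$ and $v\in\RRR^d$,
$\ |\psi_s(y+v)-\psi_s|\leq2\eta(\psi_s-\psi_{s/2})+2sQ(v)/\eta$.
\item[(iv)] $R_n(\th_0)\sim\psi_n^{Q_0}(\th_0)$ for every interior $\th_0$.
\end{itemize}
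\end{Lemma}

\begin{proof}
Since $\psi_{\kappa t}/t$ is nonincreasing in $t$,
\[
 0\leq\sum_{t\leq n}\frac{\psi_{\kappa t}}t
 -\int_\kappa^{\kappa n}\psi_s\frac{ds}s\leq\psi_\kappa .
\]
This proves (i). It also bounds the sum in (ii) by
$\psi_1+\int_{an}^n\psi_s\,ds/s$, which proves (ii).

For (iii), use
$(1-\eta)Q(z)-Q(v)/\eta\leq Q(z-v)\leq(1+\eta)Q(z)+2Q(v)/\eta$ to get
\[
 \psi_{(1-\eta)s}-sQ(v)/\eta\ \leq\ \psi_s(y+v)\ \leq\
 \psi_{(1+\eta)s}+2sQ(v)/\eta .
\]
By concavity, $|\psi_{(1\pm\eta)s}-\psi_s|\leq2\eta(\psi_s-\psi_{s/2})$.

Both sides of (iv) are $o(n)$ by density, so the parameters attaining them
tend to $\th_0$. Since $D(\th_0\|\th)\sim Q_0(\th-\th_0)$ as $\th\to\th_0$, the
claim follows from (\ref{eqScale}).
\end{proof}

We also need two laws of large numbers for logarithmic averages. The method is
that of Lacey and Philipp \cite{LP90}.

\begin{Lemma}\label{lemLLN}
Let $\gamma>0$, and let $\xi_t$ be random variables with
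$|\E\,\xi_s\xi_t|\leqm(s/t)^\gamma$ for all $s\leq t$. Then
$\sum_{t\leq n}\xi_t/t=o(\ln n)$ with probability one.
\end{Lemma}

\begin{proof}
Let $n_k=\lceil e^{k^2}\rceil$, $A_k=\sum_{t\leq n_k}\xi_t/t$, and
$B_k=\sum_{n_k<t\leq n_{k+1}}|\xi_t|/t$. Then
$\E A_k^2\leqm\sum_{t\leq n_k}t^{-1-\gamma}\sum_{s\leq t}s^{\gamma-1}\leqm k^2$.
Also $\|B_k\|_2\leqm k$ by the triangle inequality. So
$\sum_k(A_k^2+B_k^2)/k^4$ has finite expectation, and $|A_k|+B_k=o(k^2)$ with
probability one.
\end{proof}

\begin{Lemma}\label{lemASCLT}
Let $Y_i\in\RRR^d$ be i.i.d.\ with mean zero and finite eighth moment, and let
$Z_t=(Y_1+\cdots+Y_t)/\sqrt t$. Let $f_t$ be functions with $f_t(0)=0$ and
$|f_t(u)-f_t(v)|\leqm|u-v|(1+|u|+|v|)^3$, uniformly in $t$. Then with
probability one,
\[
 \sum_{t\leq n}\frac{f_t(Z_t)-\E f_t(Z_t)}t=o(\ln n).
\]
\end{Lemma}

\begin{proof}
The eighth moments of the $Z_t$ are bounded, so $\|f_s(Z_s)\|_2\leqm1$. For
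$s\leq t$, the vector $Z'=Z_t-\sqrt{s/t}\,Z_s$ is independent of $Z_s$, and
$\|f_t(Z_t)-f_t(Z')\|_2\leqm\sqrt{s/t}$ by H\"older's inequality. Hence the
covariance of $f_s(Z_s)$ and $f_t(Z_t)$ is $O(\sqrt{s/t})$, and Lemma
\ref{lemLLN} applies.
\end{proof}

\section{Shifting the Envelope}\label{secShift}

The estimator depends on the envelope at $\alpha_t$, whereas the resolvability
is the envelope at $\th_0$. These points are about $1/\sqrt t$ apart, so we
study
\[
 h_t(y,u)=\psi_t\big(y+u/\sqrt t\big)-\psi_t(y).
\]
In general this does not tend to zero, and it need not be bounded. We will show
that for almost every $y$ its values at different scales cancel. After a linear
change of coordinates, we may assume $Q(v)=|v|^2$ throughout this section.

The first step is a truncation. For an integer $M\geq1$, let
$H(r)=\min\{r^2,M^3\sqrt r\}$, where the two branches meet at $r=M^2$. Define
\[
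 \tilde\psi_t(y)=\min_{\th\in\Theta}\big\{c(\th)+H(\sqrt t\,|\th-y|)\big\},
 \qquad
 \tilde h_t(y,u)=\tilde\psi_t\big(y+u/\sqrt t\big)-\tilde\psi_t(y).
\]
The function $H$ has Lipschitz constant $2M^2$, and
$0\leq M^3\sqrt r-H(r)\leq M^4$. Therefore, with $\tau=\sqrt t\,|y-y'|$,
\begin{equation}\label{eqModulus}
 |\tilde\psi_t(y)-\tilde\psi_t(y')|\leq
 \min\big\{2M^2\tau,\ M^3\sqrt\tau+M^4\big\}.
\end{equation}
The truncation error will be measured by
\[
 G_t(y)=\sum_{j\geq1}2^{-j}\big(\psi_t(y)-\psi_{16^{-j}t}(y)\big).
\]
According to Lemma \ref{lemEnv}(ii),
\begin{equation}\label{eqG}
 \sum_{t\leq n}\frac{G_t(y)}t\leq\psi_n(y)\sum_{j\geq1}2^{-j}(1+j\ln16)
 \leq7\psi_n(y).
\end{equation}

\begin{Lemma}\label{lemTrunc}
For all $t,y,u$, and $M$,
\[
 |h_t(y,u)-\tilde h_t(y,u)|\leq20M^{-1/4}\big(1+G_t(y)+|u|^4\big).
\]
\end{Lemma}

\begin{proof}
Let $W=1+G_t(y)+|u|^4$ and $y'=y+u/\sqrt t$. We have
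$\psi_t(y)-\psi_{t/2}(y)\leq2G_t(y)$. So Lemma \ref{lemEnv}(iii) with
$\eta=\frac12W^{-1/4}$ gives
\begin{equation}\label{eqh}
 |h_t(y,u)|\leq6W^{3/4}.
\end{equation}

Suppose first that $W\leq M^3/10$. We claim that
$\tilde\psi_t(y')=\psi_t(y')$. Since $H(r)\leq r^2$, it suffices to show
$\psi_t(y')\leq c(\th)+H(r)$ for every $\th\in\Theta$, where
$r=\sqrt t\,|\th-y'|$. For $r\leq M^2$ this holds by the definition of
$\psi_t$. For $r>M^2$ we have $|u|\leq r$, hence $\sqrt t\,|\th-y|\leq2r$.
Choose $j\geq1$ with $2r\leq4^j<8r$. Then $\psi_{16^{-j}t}(y)\leq c(\th)+1$,
and so
\[
 \psi_t(y)\leq c(\th)+1+2^jG_t(y)\leq c(\th)+3W\sqrt r .
\]
Together with (\ref{eqh}), this yields
$\psi_t(y')\leq c(\th)+9W\sqrt r\leq c(\th)+H(r)$, as claimed. The same argument
with $u=0$ gives $\tilde\psi_t(y)=\psi_t(y)$. Thus
$h_t(y,u)=\tilde h_t(y,u)$.

Now suppose that $W>M^3/10$. By (\ref{eqModulus}),
$|\tilde h_t(y,u)|\leq2M^2|u|\leq2(10W)^{2/3}W^{1/4}\leq10W^{11/12}$. With
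(\ref{eqh}), the difference is at most $16W^{11/12}\leq20M^{-1/4}W$.
\end{proof}

The cancellation comes from the square root in (\ref{eqModulus}). It forces
$\tilde h_t(\cdot,u)$ to have a small mean over distances much larger than
$1/\sqrt t$.

\begin{Lemma}\label{lemCancel}
For almost every $y$, we have $\sum_{t\leq n}\tilde h_t(y,u)/t=o(\ln n)$ for
all $M$ and all $u\in\RRR^d$.
\end{Lemma}

\begin{proof}
Fix $M$, $u\neq0$, and $y_0$. Constants in this proof may depend on $M$ and
$u$. Let $f_t(z)=\tilde\psi_t(y_0+zu)$ and
\[
 \xi_t(z)=\tilde h_t(y_0+zu,u)=f_t(z+t^{-1/2})-f_t(z).
\]
By (\ref{eqModulus}), the $\xi_t$ are uniformly bounded, and $\xi_t$ has
Lipschitz constant $O(\sqrt t)$. If $\delta\sqrt t\geq\frac12$, then
(\ref{eqModulus}) also gives
\[
 \Big|\int_a^{a+\delta}\xi_t(z)\,dz\Big|
 =\Big|\int_0^{t^{-1/2}}\big(f_t(a+\delta+z)-f_t(a+z)\big)\,dz\Big|
 \leqm\delta\,(\delta\sqrt t)^{-1/2}.
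\]
Let $s\leq t$. Cut $[0,1]$ into $\lceil(st)^{1/4}\rceil$ intervals of equal
length $\delta$, and note that $\delta\sqrt t\geq\frac12(t/s)^{1/4}$. Replacing
$\xi_s$ on each interval by its value at the left end, we obtain
\[
 \Big|\int_0^1\xi_s(z)\xi_t(z)\,dz\Big|
 \leqm\delta\sqrt s+(\delta\sqrt t)^{-1/2}\leqm(s/t)^{1/8}.
\]
Lemma \ref{lemLLN}, on the probability space $[0,1]$, gives the assertion at
$y_0+zu$ for almost every $z\in[0,1]$. Since $y_0$ was arbitrary, the Borel set
of exceptional $y$ meets each line parallel to $u$ in a null set. It is
therefore null. Discard these sets for all $M$ and all rational $u$. The
remaining $u$ are covered because $\tilde h_t(y,\cdot)$ has Lipschitz constant
$2M^2$ for every $t$.
\end{proof}

\begin{Prop}\label{propShift}
For each form $Q$, almost every $y$ has the following property. If $Z_t$ is as
in Lemma \ref{lemASCLT} and $V_t-Z_t\to0$ with probability one, then with
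probability one
\[
 \sum_{t\leq n}\frac{\psi_t(y+V_t/\sqrt t)-\psi_t(y)}t
 =o\big(\psi_n(y)+\ln n\big).
\]
\end{Prop}

\begin{proof}
Take $y$ as in Lemma \ref{lemCancel} and fix $M$. Let $Z$ have the Gaussian
limit distribution of $Z_t$. Consider the five sequences
\[
 \tilde h_t(y,V_t),\qquad\tilde h_t(y,Z_t),\qquad\E\tilde h_t(y,Z_t),\qquad
 \E\tilde h_t(y,Z),\qquad0 .
\]
We claim that for any two neighbors, the sums over $t\leq n$ with weights $1/t$
differ by $o(\ln n)$ with probability one. For the first pair this follows from
the Lipschitz bound, and for the second from Lemma \ref{lemASCLT}. For the
third, $Z_t$ converges in distribution and has bounded second moments. So
$\E f(Z_t)\to\E f(Z)$ uniformly over all $f$ with Lipschitz constant $2M^2$. For
the last pair, use Lemma \ref{lemCancel} and dominated convergence, with
$|\tilde h_t(y,Z)|\leq2M^2|Z|$. Thus
$\sum_{t\leq n}\tilde h_t(y,V_t)/t=o(\ln n)$.

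Lemma \ref{lemASCLT} with $f_t(u)=|u|^4$ shows that
$\sum_{t\leq n}|V_t|^4/t=O(\ln n)$ with probability one. By Lemma
\ref{lemTrunc} and (\ref{eqG}),
\[
 \limsup_{n\to\infty}
 \frac{\big|\sum_{t\leq n}h_t(y,V_t)/t\big|}{\psi_n(y)+\ln n}\leq CM^{-1/4},
\]
where $C$ does not depend on $M$. Let $M\to\infty$.
\end{proof}

That a shift of order $1/\sqrt t$ should be harmless at almost every point is
an old idea in the theory of superefficiency, see Bahadur \cite{Bah64}. There a
subsequence of sample sizes suffices. Here all sample sizes are needed, and the
shifted functions are unbounded.

\section{The Cumulative Loss}\label{secLoss}

We can now prove the main result. Put
\[
 N_n=N_n(\th_0)=R_n(\th_0)+\tfrac d2\ln n .
\]

\begin{Theorem}\label{thMain}
Consider a family of kind (F) or (S) and any code. For almost every
$\th_0\in\Gamma$, we have $L_n\sim N_n(\th_0)$ with probability one.
\end{Theorem}

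The idea is to add $\eps$ times the loss to the criterion that MDL minimizes.
The new minimum is again an envelope, at a slightly different sample size and a
slightly different point. The two signs of $\eps$ give the two bounds.

\begin{proof}
Let $\th_0$ be an interior point at which Proposition \ref{propShift} holds for
all forms with rational coefficients. Almost every point of $\Gamma$ is of this
kind. Fix a small rational $\eps\neq0$ of either sign, and let $a=1-\eps^2$ and
$b=1+\eps^2$. Choose a rational form $Q$ with $|Q-Q_0|\leq\frac12\eps^2Q$, and
write $\psi=\psi^Q$. All statements below hold with probability one.

By Lemma \ref{lemClassical}(iii), there is a neighborhood $U$ of $\th_0$ on
which
\[
 aQ(\th-\alpha_t)\leq D_t(\th)\leq bQ(\th-\alpha_t)
\]
for all large $t$. Eventually $\hth_t\in U$. The parameter attaining
$\psi_{bt}(\alpha_t)$ is eventually in $U$ too, because $\alpha_t\to\th_0$ and
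$\psi_{bt}(\alpha_t)=o(t)$ by density. Since $\hth_t$ minimizes $c+tD_t$, we get
\begin{equation}\label{eqBasic}
 c(\hth_t)+at\,Q(\hth_t-\alpha_t)\leq\psi_{bt}(\alpha_t)
\end{equation}
for all large $t$. Let $\beta_t=\th_0+(\alpha_t-\th_0)/(1+\eps)$. Completing the
square gives, for every $\th$,
\[
 Q(\th-\alpha_t)+\eps Q(\th-\th_0)
 =(1+\eps)Q(\th-\beta_t)+\frac\eps{1+\eps}Q(\alpha_t-\th_0).
\]
Insert this in (\ref{eqBasic}), and use
$c(\hth_t)+a(1+\eps)t\,Q(\hth_t-\beta_t)\geq\psi_{a(1+\eps)t}(\beta_t)$. The
result is
\begin{equation}\label{eqKey}
 \eps a\,Q(\hth_t-\th_0)\geq
 \frac{\psi_{a(1+\eps)t}(\beta_t)-\psi_{bt}(\alpha_t)}t
 +\frac{\eps a}{1+\eps}\,Q(\alpha_t-\th_0).
\end{equation}

We sum (\ref{eqKey}) over $t\leq n$. The finitely many exceptional $t$
contribute a constant. In what follows, $O(\cdot)$ refers to $\eps\to0$,
uniformly in $n$, and $o(\cdot)$ refers to $n\to\infty$ with $\eps$ fixed. By
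(\ref{eqScale}) and Lemma \ref{lemEnv}(iv),
\[
 \psi_n(\th_0)=\big(1+O(\eps^2)+o(1)\big)R_n(\th_0).
\]

For rational $\kappa>0$ we have $\psi^Q_{\kappa t}=\psi^{\kappa Q}_t$, and
$\kappa Q$ is a rational form. By Lemma \ref{lemClassical}(ii), both
$\sqrt t(\alpha_t-\th_0)$ and $\sqrt t(\beta_t-\th_0)$ qualify as $V_t$ in
Proposition \ref{propShift}. So in the first term on the right of (\ref{eqKey})
we may replace $\alpha_t$ and $\beta_t$ by $\th_0$, at a total cost of $o(N_n)$.
By Lemma \ref{lemEnv}(i) and (\ref{eqScale}), this term sums to
\[
 \int_{bn}^{a(1+\eps)n}\psi_s(\th_0)\frac{ds}s+o(N_n)
 =\big(\eps+O(\eps^2)\big)R_n(\th_0)+o(N_n).
\]
For the second term, Lemmata \ref{lemClassical}(ii) and \ref{lemASCLT} and the
identity $\E Q_0(Y_1)=\frac d2$ give
\[
 \sum_{t\leq n}Q(\alpha_t-\th_0)=\big(\E Q(Y_1)+o(1)\big)\ln n
 =\big(1+O(\eps^2)+o(1)\big)\tfrac d2\ln n .
\]
Altogether,
\[
 \eps\big(1+O(\eps^2)\big)L_n\geq\big(\eps+O(\eps^2)+o(1)\big)N_n .
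\]
For $\eps>0$ this says $\liminf L_n/N_n\geq1-O(\eps)$. For $\eps<0$ it says
$\limsup L_n/N_n\leq1+O(|\eps|)$. Let $\eps\to0$ through the rationals.
\end{proof}

The exceptional set cannot be dispensed with. For a prefix code and
$\th_0\in\Theta$, the Bernoulli loss remains bounded \cite[Theorem 1]{PH04}.

To pass to expectations, we use a cruder bound which has no exceptions.

\begin{Lemma}\label{lemL2}
In case (F), every interior $\th_0$ satisfies
$\sum_{t\leq n}\|Q_0(\hth_t-\th_0)\|_2\leqm N_n(\th_0)$ for $n\geq2$. The
constant may depend on $\th_0$ and on the code.
\end{Lemma}

\begin{proof}
Let $\psi_s$ be the envelope of the form $|v|^2$ at $\th_0$. Put
$e_t=|\hth_t-\th_0|^2$ and $z_t=|\alpha_t-\th_0|^2$. Pinsker's inequality gives
$D(\alpha\|\th)\geq\frac12|\alpha-\th|^2$. Since $D$ is at most the $\chi^2$
divergence, there is a $B$ with $D(\alpha\|\th)\leq B|\alpha-\th|^2$ for all
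$\alpha\in\Gamma$ and all $\th$ near $\th_0$. For large $t$ this applies to the
(nonrandom) parameter $\th'$ attaining $\psi_{2Bt}$. Then, for all data,
\[
 c(\hth_t)+\tfrac t2|\hth_t-\alpha_t|^2\leq c(\th')+Bt|\th'-\alpha_t|^2
 \leq\psi_{2Bt}+2Btz_t .
\]
Now $|\hth_t-\alpha_t|^2\geq\frac12e_t-z_t$ and
$c(\hth_t)+\frac t8e_t\geq\psi_{t/8}$. Hence
\[
 \tfrac18e_t\leq\frac{\psi_{2Bt}-\psi_{t/8}}t+(2B+1)z_t .
\]
Since $\|z_t\|_2\leqm1/t$, the claim follows from Lemma \ref{lemEnv}(i),(iv) and
(\ref{eqScale}).
\end{proof}

So $L_n/N_n$ is bounded in $L^2$ and hence uniformly integrable. Theorem
\ref{thMain} now yields the following.

\begin{Theorem}\label{thExp}
In case (F), for any code and almost every $\th_0$, we have
$\E L_n\sim N_n(\th_0)$. For Bernoulli sequences this reads
\begin{equation}\label{eqBern}
 \sum_{t=1}^n\E(\hth_t-\th_0)^2\ \sim\
 \th_0(1-\th_0)\big(\ln n+2R_n(\th_0)\big).
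\end{equation}
\end{Theorem}

Predicting with $\hth_t$ is called \emph{static} MDL in \cite{PH04,PH05}. The
normalized \emph{dynamic} predictor assigns probability
$\rho(x1)/(\rho(x0)+\rho(x1))$ to a one after $x$, where
$\rho(x)=\max_\th w_\th p_\th(x)$. It does no better.

\begin{Cor}\label{corDyn}
Relation (\ref{eqBern}) also holds for the normalized dynamic predictor.
\end{Cor}

\begin{proof}
Let $\th^x$ be the MDL estimate for $x$, with ties broken by a rule that depends
only on the length and the number of ones. For $\th=\th^{x1}$ we have
$\rho(x1)=\th\,w_\th p_\th(x)$ and $\rho(x0)+\rho(x1)\geq w_\th p_\th(x)$. So
the dynamic prediction is at most $\th^{x1}$. By symmetry it is at least
$\th^{x0}$. For $x=x_{1:t}$, it therefore differs from $\hth_{t+1}$ by at most
$\delta_t=\th^{x1}-\th^{x0}$.

Let $k_t$ be the number of ones in $x_{1:t}$, and write
$(\hth_{t+1}-\th_0)|\hth_{t+1}-\th_0|=g(k_{t+1})$. For reals $u\geq v$ we have
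$(u-v)^2\leq2(u|u|-v|v|)$. Thus
\[
 \tfrac12\E\delta_t^2\leq\E\big[g(k_t+1)-g(k_t)\big]
 =\frac{\E\big[g(k_{t+1})(x_{t+1}-\th_0)\big]}{\th_0(1-\th_0)} .
\]
By exchangeability, $x_{t+1}$ may be replaced by $\alpha_{t+1}$ in the last
expression. The Cauchy-Schwarz inequality then gives
$\E\delta_t^2\leqm t^{-1/2}\|Q_0(\hth_{t+1}-\th_0)\|_2$. By Lemma \ref{lemL2} and
$N_{n+1}\sim N_n$, we obtain $\sum_{t\leq n}\E\delta_t^2=o(N_n)$. Minkowski's
inequality completes the proof.
\end{proof}

\section{Lower Bound}\label{secLB}

Up to here the Kraft inequality has played no role. It enters through a volume
argument like the one behind Rissanen's bound \cite{Ris86}: there are too few
short descriptions to approximate most parameters well.

\begin{Theorem}\label{thLB}
Consider a family of kind (F) or (S), and suppose that
$\sum_\th w_\th^{1/\lambda}<\infty$ for some $\lambda>0$. Then for almost every
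$\th_0$,
\[
 \liminf_{n\to\infty}\frac{L_n}{\ln n}\geq(1+\lambda)\frac d2
\]
with probability one, and the same bound holds for $\E L_n$. In particular, the
limit inferior is at least $d$ for every prefix code.
\end{Theorem}

\begin{proof}
Let $\psi$ be the envelope of the form $|v|^2$. Then
\[
 \int_{\RRR^d}e^{-\psi_s(y)/\lambda}dy
 \leq\sum_\th w_\th^{1/\lambda}\int_{\RRR^d}e^{-s|\th-y|^2/\lambda}dy
 \leqm s^{-d/2}.
\]
Hence $\sum_kk^{-2}2^{kd/2}\exp(-\psi_{2^k}(y)/\lambda)$ is integrable, and so it
is finite for almost every $y$. For such $y$, monotonicity in $s$ gives
$\psi_s(y)\geq\lambda(\frac d2\ln s-2\ln\ln s)-O(1)$. Since
$Q_0(v)\geq\kappa|v|^2$ for some $\kappa>0$, we have
$\psi_n^{Q_0}\geq\psi_{\kappa n}$. By Lemma \ref{lemEnv}(iv),
\begin{equation}\label{eqRLB}
 R_n(\th_0)\geq(\lambda-o(1))\tfrac d2\ln n
\end{equation}
for almost every $\th_0$. Apply Theorem \ref{thMain}, and then Fatou's lemma.
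\end{proof}

For Bernoulli sequences and any prefix code, it follows that
\[
 \limsup_{n\to\infty}\ n\,\E(\hth_n-\th_0)^2\geq2\th_0(1-\th_0)
\]
at almost every $\th_0$. This is twice the Cram\'er-Rao bound.

Density of $\Theta$ is not needed for Theorem \ref{thLB}. Our proofs use only
that $\th_0$ lies in the closure of $\Theta$, and elsewhere the loss grows
linearly.

\section{Tight Codes and the Universal Case}\label{secUC}

Every prefix code that does not waste digits attains the lower bound.

\begin{Def}\label{defTight}
A prefix code is \emph{tight} if for almost every $y\in\Gamma$,
\[
 \min\{\Kw(\th):\th\in\Theta,\ |\th-y|\leq\delta\}
 \leq(d+o(1))\log_2\tfrac1\delta\qquad(\delta\to0).
\]
\end{Def}

\begin{Cor}\label{corTight}
For a tight code and almost every $\th_0$, we have $L_n\sim d\ln n$ with
probability one. If all description lengths are multiplied by $\lambda>0$, then
$L_n\sim(1+\lambda)\frac d2\ln n$. In case (F), the same holds for $\E L_n$.
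\end{Cor}

\begin{proof}
Taking $\delta=n^{-1/2}$ gives $R_n(\th_0)\leq(\lambda+o(1))\frac d2\ln n$, which
matches (\ref{eqRLB}). Apply Theorems \ref{thMain} and \ref{thExp}.
\end{proof}

In the \emph{universal setup}, $\Theta$ is the set of computable points of
$\Gamma$. The description length is the prefix Kolmogorov complexity $K(\th)$,
the length of a shortest self-delimiting program that computes $\th$ to any
requested accuracy. The resulting estimator is known as ideal MDL.

\begin{Cor}\label{corUniv}
In the universal setup, for every universal machine and almost every $\th_0$, we
have $L_n\sim d\ln n$ with probability one. For Bernoulli sequences,
\[
 \sum_{t=1}^n\E(\hth_t-\th_0)^2\ \sim\ 2\th_0(1-\th_0)\ln n\ \sim\
 2\sum_{t=1}^n\E(\alpha_t-\th_0)^2 .
\]
\end{Cor}

\begin{proof}
The Kraft inequality holds for $K$. Each point of
$\Gamma\cap2^{-k}{\mathbb Z}^d$ has complexity at most $dk+O(\log k)$. So the
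code is tight.
\end{proof}

For true parameters in $\Theta$, the choice of machine can make the loss
exponentially large \cite[Section 6]{PH04}. At almost every other parameter, it
does not even affect the leading constant.

Now let $d=1$, and let $\QB$ be the set of finite binary fractions in $[0,1]$.
The length $\ell(\th)$ is the least $\ell\geq0$ for which $2^\ell\th$ is an
integer. Poland and Hutter use the prefix code
\begin{equation}\label{eqPH}
 \Kw(0)=\Kw(1)=2,\qquad
 \Kw(\th)=\ell(\th)+2\lfloor\log_2(\ell(\th)+1)\rfloor\ \mbox{ otherwise},
\end{equation}
which is clearly tight. Tight codes can behave very differently from one
another, although their cumulative losses agree.

\begin{Example}\label{exSparse}
Let the \emph{level} of $\th\in\QB$ be the least $j\geq1$ with
$\ell(\th)\leq j^2$, and put $\Kw(\th)=j^2+j+1$. This is a tight prefix code. By
the Borel-Cantelli lemma, almost every $\th_0$ has distance at least
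$j^{-2}2^{-j^2}$ from all parameters of level at most $j$, once $j$ is large.
Consider the sample sizes
\begin{equation}\label{eqQuiet}
 j^84^{j^2}\leq t\leq4^{(j+1)^2}/j .
\end{equation}
With probability one, $\sqrt t\,|\alpha_t-\th_0|=O(\sqrt{\ln j})$ by the law of
the iterated logarithm. So for large $j$, all $\th$ of level at most $j$ have
$tD(\alpha_t\|\th)\geq j^4$. The multiple $\th'$ of $2^{-(j+1)^2}$ nearest to
$\alpha_t$ has $c(\th')=O(j^2)$ and $tD(\alpha_t\|\th')=O(1/j)$. Hence $\hth_t$
has level at least $j+1$. Then $c(\hth_t)\geq c(\th')$, and therefore
$tD(\alpha_t\|\hth_t)=O(1/j)$.

Thus $\sqrt t(\hth_t-\alpha_t)\to0$ along the sample sizes (\ref{eqQuiet}), which
have logarithmic density one. At these times MDL is as good as maximum
likelihood, and it does not resemble a draw from a smooth posterior.
Nevertheless its cumulative loss is twice as large, by Corollary
\ref{corTight}. The excess is incurred in the short periods in between.
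\end{Example}

\section{Finite Binary Fractions}\label{secBF}

We return to the quantity studied in \cite{PH04}, the total loss
\[
 S(\th_0)=\sum_{t=1}^\infty\E_{\th_0}(\hth_t-\th_0)^2
\]
for a Bernoulli parameter $\th_0\in\Theta=\QB$. This set is null, but a long
binary fraction behaves like a typical real until its last digit has been
learned.

\begin{Theorem}\label{thBF}
Let $\th_0$ be uniformly distributed on the $2^{\ell-1}$ binary fractions of
length $\ell$, and let $\ell\to\infty$.
\begin{itemize}
\item[(i)] For every prefix code on $\QB$ and every $\eps>0$, the probability
that $S(\th_0)\geq(4\ln2-\eps)\,\th_0(1-\th_0)\,\ell$ tends to one.
\item[(ii)] For the code (\ref{eqPH}),
\[
 \frac{S(\th_0)}{\th_0(1-\th_0)\Kw(\th_0)}\ \longrightarrow\ 4\ln2
 \qquad\mbox{in probability.}
\]
\end{itemize}
\end{Theorem}

\begin{proof}
We split the sum at $n=\lfloor4^\ell/\ell\rfloor$, so that
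$\ln n\sim2\ell\ln2$.

\emph{The terms $t\leq n$.} Let $y$ be uniform on $(0,1)$. Obtain $\th_0$ by
keeping the first $\ell-1$ digits of $y$ and appending a one. Then $\th_0$ has
the required distribution, and $|\th_0-y|\leq2^{-\ell}$. Fix a $y$ at which
Theorem \ref{thExp} holds, and let $T=\sum_{t\leq n}(\hth_t-y)^2$. Then
$\E_yT\sim2y(1-y)N_n(y)$, and $(\E_yT^2)^{1/2}\leqm N_n(y)$ by Lemma
\ref{lemL2}. The likelihood ratio $\Lambda=p_{\th_0}(x_{1:n})/p_y(x_{1:n})$
satisfies
\[
 \E_y(\Lambda-1)^2=\Big(1+\frac{(\th_0-y)^2}{y(1-y)}\Big)^n-1\to0 .
\]
So $\E_{\th_0}T-\E_yT=\E_y[(\Lambda-1)T]=o(N_n(y))$. Replacing $y$ by $\th_0$ in
the definition of $T$ changes $(\E_{\th_0}T)^{1/2}$ by at most
$2^{-\ell}\sqrt n\leq1$. Consequently,
\[
 \sum_{t\leq n}\E_{\th_0}(\hth_t-\th_0)^2\sim2\th_0(1-\th_0)N_n(y)
\]
for almost every $y$. By (\ref{eqRLB}), $N_n(y)\geq(2\ln2-o(1))\ell$ for almost
every $y$, which proves (i). For the tight code (\ref{eqPH}), we have
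$N_n(y)\sim2\ell\ln2$ and $\Kw(\th_0)\sim\ell$. It remains to bound the tail for
this code.

\emph{The terms $t>n$.} Call $\th_0$ \emph{separated} if its distance from
$2^{-j}{\mathbb Z}$ is at least $2^{-j}\ell^{-2}$ for all $0\leq j<\ell$. For
each such $j$, the fractional part of $2^j\th_0$ is uniform on the odd multiples
of $2^{j-\ell}$ in $(0,1)$. So the $j$th condition fails with probability at
most $4\ell^{-2}$, and $\th_0$ is separated with probability at least
$1-4/\ell$. In that case
\[
 |\th-\th_0|\geq2^{-\ell(\th)}\ell^{-2}\qquad
 \mbox{for all }\th\in\QB\setminus\{\th_0\},
\]
since this is automatic for $\ell(\th)\geq\ell$.

As in \cite{PH04}, we group the false parameters by their distance from
$\th_0$. For $k\geq0$, let
$I_k=\{\th\in\QB:2^{-k-1}<|\th-\th_0|\leq2^{-k}\}$. If $\th_0$ is separated,
then each $\th\in I_k$ has
\[
 \Kw(\th)-\Kw(\th_0)\geq k-\ell-m,\qquad\mbox{where }m=4\log_2(\ell+1).
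\]
Pinsker's inequality gives
$(\th-\th_0)^2\leq D(\alpha_t\|\th)+D(\alpha_t\|\th_0)$. Moreover,
$c(\hth_t)+tD(\alpha_t\|\hth_t)\leq c(\th_0)+tD(\alpha_t\|\th_0)$. So the event
$\hth_t\in I_k$ implies
\[
 2tD(\alpha_t\|\th_0)\geq(k-\ell-m)\ln2+t4^{-k-1}.
\]
The Chernoff bound $\Prob(tD(\alpha_t\|\th_0)\geq z)\leq2e^{-z}$ now shows that
the contribution of $I_k$ to the tail is at most
\[
 4^{-k}\sum_{t>n}\Prob(\hth_t\in I_k)\leq
 \int_{n4^{-k}}^\infty\min\big\{1,\ 2\cdot2^{(\ell+m-k)/2}e^{-z/8}\big\}\,dz .
\]
For $k\geq\ell+m$, these integrals have a bounded sum. For $|k-\ell|<m$, each is
$O(m)$. For $k\leq\ell-m$ we have $n4^{-k}\geq\ell^7/2$, so together they
contribute $o(1)$. The tail is therefore $O((\log\ell)^2)$, uniformly over
separated $\th_0$. This proves (ii).
\end{proof}

For the code (\ref{eqPH}), Poland and Hutter proved $S(\th_0)\leqm\Kw(\th_0)$
and reported simulations pointing to $S(\th_0)\leq\frac12\Kw(\th_0)$
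\cite[Section 5]{PH04}. Theorem \ref{thBF}(ii) decides this, because
$4\ln2\cdot\th(1-\th)>\frac12$ on an interval of length
$\sqrt{1-1/(2\ln2)}$.

\begin{Cor}\label{corHalf}
For the code (\ref{eqPH}), the proportion of binary fractions of length $\ell$
with $S(\th_0)>\frac12\Kw(\th_0)$ tends to $\sqrt{1-1/(2\ln2)}\approx0.528$. No
bound $S(\th_0)\leq C\,\Kw(\th_0)+O(1)$ holds with $C<\ln2$.
\end{Cor}

For comparison, the Bayes mixture with the same weights has total loss at most
$\frac{\ln2}2\Kw(\th_0)$ \cite{Sol78}.

\section{Discussion and Conclusions}\label{secDC}

We have seen that the resolvability, which is normally used to bound the
instantaneous loss from above, gives the cumulative excess loss of MDL over
maximum likelihood to first order. The arrangement of the weights is decisive at
true parameters inside the class. At almost every parameter, it matters only
through $R_n$. As a result, the codes that compress best also predict best, and
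they still lose twice as much as necessary.

Two assumptions are responsible for the factor of two. The first is that the
code is fixed. With equal weights on a grid of mesh $o(1/\sqrt n)$, chosen anew
for each $n$, MDL agrees with maximum likelihood to first order. The second is
the Kraft inequality. By Corollary \ref{corTight}, multiplying the description
lengths of a tight code by $\lambda$ gives efficiency $1/(1+\lambda)$. A weak
penalty thus recovers almost full efficiency, while the doubled penalty that is
common in resolvability bounds \cite{BK17} triples the loss.

Our results are asymptotic, and we have given no rate for the factor $1+o(1)$.
For families of kind (S), we have proved only the lower bound in expectation.
One question about the original setting also remains. Theorem \ref{thBF}
describes typical binary fractions, but special digit patterns may be harder to
learn. For the code (\ref{eqPH}), the number
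\[
 \limsup_{\ell\to\infty}\ \max_{\ell(\th_0)=\ell}\ \frac{S(\th_0)}{\Kw(\th_0)}
\]
is finite by \cite{PH04,PH06} and at least $\ln2$ by Corollary \ref{corHalf}. We
do not know its value, or which digit patterns attain it.

\end{document}
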